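# A Short Derivation of the Linear Bayes Estimator of a Potency Curve

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Kuo (1988) found the linear Bayes estimator of a potency curve under a Dirichlet process prior, and showed that between doses it is interpolated linearly on the scale of the prior mean. We prove the interpolation formula without computing a covariance, a matrix inverse or a posterior distribution. The proof compares two reweightings of the prior which the data cannot distinguish. When the prior means at the doses are distinct and lie in $(0,1)$, the same comparison gives a three-term equation for the estimates at the doses. Their consistency and limiting behaviour follow from it.

*Some key words:* Dirichlet process; Interpolation; Linear Bayes estimator; Quantal bioassay; Size biasing.

## 1. INTRODUCTION

In a quantal bioassay, $n_i\ge1$ subjects receive dose $t_i$, where $t_1<\dots<t_L$, and $k_i$ of them respond. Given the distribution function $F$ of the tolerances, called the potency curve, the $k_i$ are independent and binomial with parameters $n_i$ and $F(t_i)$. We give $F$ the Dirichlet process prior of Ferguson (1973), with mean $F_0$ and precision $M>0$, and estimate it under the loss $\int\{F(t)-d(t)\}^2\,dW(t)$.

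Antoniak (1974) showed that the posterior is a mixture of Dirichlet processes, and the mixture is unwieldy when there are many doses. Kuo (1988) therefore used the linear Bayes method (Hartigan, 1969; Goldstein, 1975), requiring $d(t)$ to be a linear combination of $1,k_1,\dots,k_L$. Her main result has two parts. Her Theorem 1 expresses the best such rule $\hat d$ at the doses by determinants. Her Theorem 2, which she singles out, recovers the whole curve from these $L$ values by interpolation.

The first part is the solution of the normal equations, and we keep that argument. For the second, Kuo evaluates $\operatorname{cov}\{k_i,F(t)\}$ on either side of $t_i$, checks an interpolation identity for these covariances, and carries it through the inverse covariance matrix. In modern terms, she uses the piecewise linearity of the Brownian bridge kernel. See Kimeldorf and Wahba (1970), and Karvonen, Santin and Wenzel (2026, Theorem 1) for a concise version without noise.

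The posterior mean is also known to interpolate in this way (Antoniak, 1974; compare Gelfand and Kuo, 1991), and projecting it gives another proof of Kuo's formula. That route needs either the mixture form of the posterior or the neutrality of the Dirichlet distribution (Connor and Mosimann, 1969). Neutrality says that the proportions in which a cell is split are independent of the masses of the cells.

Our proof uses neither the kernel, nor the mixture, nor neutrality. A point $t$ cuts the interval between two doses into two pieces. Weighting the prior by the mass of a piece adds one to the Dirichlet parameter of that piece. The data depend only on the total mass of the two pieces, so they cannot tell which piece was chosen. Projecting this statement onto the space of estimators gives the formula.

The weighting rule itself is old. It is Ferguson's (1973) conjugacy for one observation, and its version for processes is the Mecke-type identity of Dello Schiavo and Lytvynov (2017) and Last (2018). We need only its finite-dimensional form, which can be read off the density.

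Section 2 sets out the preliminaries, and Section 3 proves both parts of Kuo's main result. Sections 4 and 5, which are not needed for that proof, obtain her limit theorems from the same comparison, in place of her analysis of determinants. Section 6 contains a numerical check.

## 2. PRELIMINARY WORK

We use one letter for a distribution function and its measure. Put $t_0=-\infty$, $t_{L+1}=\infty$ and $p_i=F_0(t_i)$, so that $p_0=0$ and $p_{L+1}=1$.

By the definition of the prior, the masses which $F$ gives to the cells of a partition $B_1,\dots,B_m$ of the line have a Dirichlet distribution with parameters $a_r=MF_0(B_r)$. Cells with $a_r=0$ have mass zero almost surely. The remaining masses have density proportional to $\prod_r x_r^{a_r-1}$ on the simplex, and means $a_r/\sum_q a_q$. Equivalently, they are independent gamma variables of shapes $a_r$ and unit scale, divided by their sum. Two rules follow for any Dirichlet distribution.

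*Weighting.* If $a_r>0$, multiplying the density by $x_r/E(x_r)$ replaces $a_r$ by $a_r+1$, since it raises one exponent by one.

*Merging.* Adding two coordinates adds their parameters, since the shapes of independent gamma variables add.

Expectations refer to the joint distribution of $F$ and $k=(k_1,\dots,k_L)^T$ unless otherwise stated. Let $V$ be the span of $1,k_1,\dots,k_L$, and let $\Pi$ be the orthogonal projection onto $V$ for the inner product $E(XY)$. Then

$$\hat d(t)=\Pi F(t)$$

minimizes $E\{F(t)-d(t)\}^2$ over $d(t)\in V$ for each $t$. It therefore minimizes the integrated risk for every $W$, and it is Kuo's linear Bayes rule. Since $1\in V$, we have $\hat d(t_0)=0$ and $\hat d(t_{L+1})=1$.

## 3. DERIVATION OF THE ESTIMATOR

Let $A(i,t)$ be the matrix $\operatorname{cov}k$ with the vector $\operatorname{cov}\{k,F(t)\}$ in place of its $i$th column. The conditions on the $p_i$ in the next two theorems say only that the denominators in Kuo's formulae are nonzero.

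**Theorem 1** (Kuo). *If $0<p_i<1$ for $i=1,\dots,L$, then for every $t$, and in particular at each dose,*

$$\hat d(t)=F_0(t)+\sum_{i=1}^L\frac{|A(i,t)|}{|\operatorname{cov}k|}\,(k_i-n_ip_i).\tag{3.1}$$

PROOF. Each $F(t_i)$ lies in $(0,1)$ almost surely, so every outcome $k$ has positive probability. Thus no nontrivial linear combination of the $k_i$ is constant, and $\operatorname{cov}k$ is nonsingular. The residual $F(t)-\lambda_0-\lambda^Tk$ is orthogonal to $V$ exactly when it has mean zero and $(\operatorname{cov}k)\lambda=\operatorname{cov}\{k,F(t)\}$. Since $EF(t)=F_0(t)$ and $Ek_i=n_ip_i$, Cramer's rule gives (3.1). ∎

The proof of the interpolation formula does not use Theorem 1.

**Theorem 2** (Kuo). *If $0\le j\le L$, $p_j<p_{j+1}$ and $t_j\le t\le t_{j+1}$, then*

$$\hat d(t)=\frac{p_{j+1}-F_0(t)}{p_{j+1}-p_j}\,\hat d(t_j)+\frac{F_0(t)-p_j}{p_{j+1}-p_j}\,\hat d(t_{j+1}).\tag{3.2}$$

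PROOF. Let $B=(t_j,t]$ and $C=(t,t_{j+1}]$. If $F_0(B)$ or $F_0(C)$ is zero, then $F(t)$ is almost surely $F(t_j)$ or $F(t_{j+1})$ respectively, and (3.2) holds.

Otherwise, cut the line at $t_1,\dots,t_L$ and $t$, and consider the Dirichlet vector of cell masses. Weighting by $F(B)/F_0(B)$ adds one to the parameter of $B$, and weighting by $F(C)/F_0(C)$ adds one to that of $C$. Once $B$ and $C$ are merged, the two weighted distributions coincide. For any function $Z$ of the data, $E(Z\mid F)$ depends only on $F(t_1),\dots,F(t_L)$, and hence only on the merged vector. Therefore

$$E\left\{Z\,\frac{F(B)}{F_0(B)}\right\}=E\left\{Z\,\frac{F(C)}{F_0(C)}\right\}.$$

Letting $Z$ range over $V$, we see that the two ratios have the same projection:

$$\frac{\hat d(t)-\hat d(t_j)}{F_0(t)-p_j}=\frac{\hat d(t_{j+1})-\hat d(t)}{p_{j+1}-F_0(t)}.$$

This is (3.2). ∎

*Remark.* The proof applies unchanged when $V$ is any linear space of functions of $k$ containing the constants. It thus covers the best polynomial rule of a given degree, and the unrestricted Bayes rule.

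## 4. ASYMPTOTIC RESULTS

We now make the same comparison across a dose. Assume that

$$0<p_1<\dots<p_L<1.\tag{4.1}$$

Ties are treated at the end of Section 5. Write $d_j=\hat d(t_j)$, and put

$$I_j=(t_{j-1},t_j],\qquad \Delta_j=p_j-p_{j-1},\qquad s_j=\frac{d_j-d_{j-1}}{\Delta_j}\qquad(1\le j\le L+1),$$

$$y_j=\frac{k_j}{n_j},\qquad \varepsilon_j=\frac{Mp_j(1-p_j)}{n_j},\qquad c_j=p_j(1-p_j)\left(\frac1{\Delta_j}+\frac1{\Delta_{j+1}}\right)\qquad(1\le j\le L).$$

**Theorem 3.** *Under (4.1), for every outcome $k$ and $j=1,\dots,L$,*

$$y_j-d_j=\varepsilon_j(s_j-s_{j+1}).\tag{4.2}$$

*Moreover $0\le d_j\le1$, and*

$$|d_j-y_j|\le c_jM/n_j.\tag{4.3}$$

PROOF. The variables

$$R=\frac{F(I_j)}{\Delta_j}-\frac{F(I_{j+1})}{\Delta_{j+1}},\qquad U=y_j-F(t_j)$$

have mean zero. After weighting by $F(I_r)/\Delta_r$, the mean of $F(t_i)=E(y_i\mid F)$ is $(Mp_i+1_{\{r\le i\}})/(M+1)$. Taking $r=j$ and $r=j+1$ and subtracting gives

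$$E(Ry_i)=\frac{1_{\{i=j\}}}{M+1}.$$

Given $F$, the counts are independent binomials. Also $F(t_j)$ is beta with parameters $Mp_j$ and $M(1-p_j)$. Hence

$$E(Uy_i)=1_{\{i=j\}}\,\frac{E[F(t_j)\{1-F(t_j)\}]}{n_j}=\varepsilon_j\,\frac{1_{\{i=j\}}}{M+1}.$$

So $U-\varepsilon_jR$ is orthogonal to $V$, and $\Pi U=\varepsilon_j\Pi R$. This is (4.2). It holds for every outcome because each has positive probability.

We next use the standard discrete maximum principle. If the largest of $d_0,\dots,d_{L+1}$ occurs at an index $j$ with $1\le j\le L$, then $s_j\ge0\ge s_{j+1}$, and (4.2) gives $d_j\le y_j\le1$. If the smallest occurs at such an index, then likewise $d_j\ge y_j\ge0$. Since $d_0=0$ and $d_{L+1}=1$, all the $d_j$ lie in $[0,1]$. Thus $|s_j|\le1/\Delta_j$, and (4.3) follows from (4.2). ∎

Kuo's Theorem 3 asserts asymptotic unbiasedness and weak consistency at the doses when all the $n_i$ tend to infinity. The bound (4.3) gives both, with a rate.

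**Corollary 1.** *Assume (4.1), and let the data be generated by any fixed potency curve $F$. Then*

$$|E(d_j\mid F)-F(t_j)|\le\frac{c_jM}{n_j},\qquad \Big(E\big[\{d_j-F(t_j)\}^2\mid F\big]\Big)^{1/2}\le\frac1{2\sqrt{n_j}}+\frac{c_jM}{n_j}.$$

*For a fixed prior and fixed doses, $d_j$ is therefore asymptotically unbiased and consistent as $n_j\to\infty$, whatever the other sample sizes.*

PROOF. Given $F$, the proportion $y_j$ has mean $F(t_j)$ and variance at most $1/(4n_j)$. Apply (4.3) and the triangle inequality. ∎

## 5. LIMITING BEHAVIOUR

Kuo's limits for small and large prior precision also follow from Theorem 3.

**Corollary 2.** *Assume (4.1), and fix $F_0$, the design and the data. Then $d_j\to k_j/n_j$ as $M\to0$, and $d_j\to p_j$ as $M\to\infty$.*

PROOF. The first limit follows from (4.3). As $M\to\infty$, equation (4.2) gives $|s_j-s_{j+1}|\le1/\varepsilon_j\to0$. The weighted average $\sum_{j=1}^{L+1}\Delta_js_j$ equals $1$, so every $s_j$ tends to $1$. Hence $d_j=\sum_{i\le j}\Delta_is_i\to p_j$. ∎

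*Remark on ties.* Suppose that $0<p_i<1$ for $i=1,\dots,L$, but that some of these values coincide. Group the doses by their value of $p_i$. Almost surely $F$ is constant on each group.

If dose $i$ belongs to a group with $N$ subjects and $K$ responses in all, then by symmetry among those subjects $k_i-n_iK/N$ has mean zero given $F$ and all the group totals. These differences are therefore orthogonal to $F(t)$, to $1$ and to the totals. Together with $1$ and the totals they span $V$. It follows that $\hat d$ is the linear Bayes rule for the pooled experiment, which satisfies (4.1).

Both corollaries thus apply to the pooled counts, the first for every true curve that is constant on each group. This includes almost every curve drawn from the prior, so Kuo's consistency theorem holds with ties as well. The restriction on the true curve cannot be dropped, because $\hat d$ takes a single value on each group.

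## 6. NUMERICAL EXAMPLE

The equations (4.2) form a strictly diagonally dominant tridiagonal system, so they determine $d_1,\dots,d_L$ in $O(L)$ operations. Tridiagonal structure of this kind is familiar for Markovian covariance functions; see Ding and Zhang (2018).

Kuo's Table 1 has $L=2$, $n_1=n_2=3$, $M=1$, $p_1=0.1587$ and $p_2=0.8413$. To five decimal places, the system is

$$1.34563\,d_1-0.06520\,d_2=y_1,\qquad -0.06520\,d_1+1.34563\,d_2=y_2+0.28043.$$

For $k=(0,0)$ the solution is $(0.0101,\,0.2089)$, and for $k=(3,0)$ it is $(0.7550,\,0.2450)$. Both agree with her values.

## 7. CONCLUSIONS

Kuo's interpolation formula holds because the data are insensitive to where, between two doses, an extra unit of the Dirichlet parameter is placed. Moving that unit across a dose changes the mean of exactly one count. Under (4.1) this gives the equation (4.2), from which consistency and both limits in $M$ follow.
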